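# Deconvolution of analytic kernels with adversarial outliers: The exact small-noise minimax risk in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inverse problems in which an adversary replaces a fixed fraction $\epsilon<1/2$ of the measurements by arbitrary values. The main setting is periodic deconvolution from sufficiently many equispaced samples, with a source in a known Sobolev ball and a known noise level $\sigma\to0$. If the transfer function decays like $e^{-\gamma|j|^\beta}$ with $\beta>1$, as it does for advection–diffusion, then in any fixed dimension the outliers leave the minimax risk unchanged, including its constant. If it decays like $e^{-a|j|}$ in dimension one, the risk is that of a clean problem with a larger decay rate, which we find in closed form. In each case one estimator attains the exact constant for every $\epsilon\in[0,1/2)$ without knowing $\epsilon$. It runs in time polynomial in the number of samples and in $\log(1/\sigma)$. For regular one-dimensional kernels with slower decay, we show that the outliers cost $\pi^2\epsilon$ of the logarithmic integral of the transfer function. Consistent estimation is impossible when that integral is finite.

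## I. Introduction

In a linear inverse problem, a source $x_0$ has to be estimated from measurements

$$y_i=(Ax_0)(t_i)+e_i+o_i,\qquad i=1,\dots,m. \tag{1}$$

Here $A$ is a known smoothing operator, $e$ is small noise, and $o$ is a sparse vector of outliers. An example is the reconstruction of an initial distribution of a pollutant, after transport and diffusion, from sensors of which some are faulty.

Martinez-Camara, Muma, Béjar, Zoubir and Vetterli [1] sought an estimator that copes with ill-posedness, resists a large proportion of outliers, loses almost nothing on clean data, and can be computed. They proposed a regularized version of the $\tau$ estimator [2] and studied its influence function. Their evidence for many outliers is numerical, and their non-convex objective is minimized heuristically. This leaves open what accuracy is possible with many outliers, and whether it is compatible with efficiency and fast computation.

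The closest theory is due to Hohage and Werner [3] and to König, Werner and Hohage [4]. They give rates for $L^1$ data fitting, also for exponentially ill-posed problems, when the corrupted fraction tends to zero. Bekri, Juditsky and Nemirovski [5] give computable upper bounds on the risk under sparse contamination. Optimal rates are known for Gaussian model matrices [6], [7]. Polynomial fitting with outliers was studied in [8], and the polynomial-time methods of [9]–[11] assume that the outliers have random locations.

In this paper we answer both questions for periodic deconvolution in the small-noise limit, with a fixed fraction of outliers at arbitrary locations. Let $L=\log(1/\sigma)$ and let $s$ be the Sobolev smoothness of the source. Under the sampling conditions of Section IV, the minimax $L^2$ error for $0<\epsilon<1/2$ is as follows.

| Transfer function | Dimension | Minimax error |
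|---|---|---|
| $e^{-\gamma\lvert j\rvert^\beta}$, $\beta>1$ | any fixed | $(1+o(1))(\gamma/L)^{s/\beta}$, as without outliers |
| $e^{-a\lvert j\rvert}$ | 1 | $(1+o(1))(a_\epsilon/L)^s$, with $a_\epsilon$ given in (3) |
| $e^{-\lvert j\rvert/\log(e+\lvert j\rvert)}$ | 1 | $L^{-s\exp(-\pi^2\epsilon)+o(1)}$ |
| $e^{-\gamma\lvert j\rvert^\beta}$, $0<\beta<1$ | 1 | bounded away from zero |

The first two rows are attained in polynomial time, for all $\epsilon\in[0,1/2)$ at once. For these problems there is asymptotically no trade-off between robustness and efficiency. The first row follows from a result for general operators whose outputs are entire functions: the outliers can be removed at the cost of raising the noise level from $\sigma$ to $\sigma^{1-o(1)}$.

We use several classical ideas. From coding theory we take the Welch–Berlekamp decoder [12], for which a noise-tolerant variant appears in [13], and generalized minimum distance decoding [14], [15]. Harmonic measure is the standard tool for analytic continuation from a known set [16]. To handle an unknown set we use Baernstein's symmetrization theorem [17]. Our final filter has Pinsker's form [18]. The qualitative role of the logarithmic integral comes from the theory of quasi-analytic functions [19], and quantitative inequalities of that type appear in [20]. To our knowledge, the exact risks, their attainment in polynomial time without knowledge of $\epsilon$, and the $\pi^2\epsilon$ law for outliers are new.

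Section II sets up the problem and explains the estimator. Section III gives the algorithms, Section IV states their guarantees, and Section V concludes. The proofs are in Appendices A–E.

## II. Proposed estimator

### A. The model

In (1) we allow all $e$ and $o$ such that

$$\frac1m\sum_i e_i^2\le\sigma^2,\qquad \#\{i:o_i\ne0\}\le\epsilon m .$$

Gaussian noise is treated in Section IV-D. For a class $X$ of sources, the minimax risk is

$$\mathcal R(\sigma,\epsilon)=\inf_{\widehat x}\ \sup_{x_0\in X,\,e,\,o}\|\widehat x-x_0\| .$$

All limits are taken as $\sigma\to0$, with $m$ depending on $\sigma$ and with $A$, $X$ and $\epsilon$ fixed.

In *deconvolution*, $x$ is a real function on $(\mathbb R/2\pi\mathbb Z)^d$ with Fourier coefficients $x[j]$, and $(Ax)[j]=H[j]x[j]$. We assume $H[-j]=\overline{H[j]}\ne0$ and $\sum|H[j]|^2<\infty$. The $t_i$ form the uniform grid with $m=q^d$ points. With $\langle j\rangle=(1+|j|^2)^{1/2}$ and $s>0$, we set

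$$\|x\|^2=\sum_j|x[j]|^2,\qquad \|x\|_s^2=\sum_j\langle j\rangle^{2s}|x[j]|^2,\qquad X=\{x:\|x\|_s\le1\}.$$

The estimator knows $A$, $X$ and $\sigma$. Polynomial time means polynomial in $m$, $L$ and the bit length of the data, for fixed $d$. We assume that the $H[j]$ are available to the required precision.

### B. On convex loss functions

A convex loss cannot solve this problem, whatever the regularization.

**Proposition 1.** *Consider deconvolution with $d=1$ and $\epsilon>0$. There is $c>0$ such that the following holds for all large $m$. Let $\rho$ be even and convex with $\rho(t)>\rho(0)$ for $t\ne0$, and let $\Omega$ be any penalty, both chosen independently of the data. An estimator that minimizes $\sum_i\rho(y_i-Ax(t_i))+\Omega(x)$ has worst-case error at least $c$, even when $e=0$.*

The reason is that the range of $A$ contains functions concentrated on a short arc, so the measurements on that arc can outweigh all the others. See Appendix B.

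### C. Values with reliabilities

Our estimator decodes the data algebraically before inverting $A$. Decoding a polynomial of degree $n$ amplifies the noise exponentially in $n$. However, an entire function is approximated to accuracy $\sigma$ with degree $n=o(L)$, and so is an analytic function on a shrinking arc. The amplification is then only $\sigma^{-o(1)}$.

A local decoder can be fooled where the outliers form a majority. We therefore attach a reliability $r_i\in[0,1]$ to each value $v_i$. For $q$ values at the points $i/q$, $0\le i<q$, the score of a polynomial $p$ is

$$\operatorname{sc}_\delta(p)=\frac1q\sum_i r_i\chi_i,\qquad 
\chi_i=\begin{cases}+1,&|p(i/q)-v_i|\le\delta,\\-1,&\text{otherwise.}\end{cases} \tag{2}$$

Raw measurements have $r_i=1$. The decoder will preserve the score of the true function, up to a small loss, even when it returns a wrong answer. Errors that fool one local decoder are thus accounted for at the next stage.

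### D. The effective decay rate

For exponential decay, the amount of regularization must depend on the contamination. Let $\mathbf K$ be the complete elliptic integral of the first kind, as a function of the modulus. Given $a>0$, choose $k\in(0,1)$ and $k'=\sqrt{1-k^2}$ with $\mathbf K(k')/\mathbf K(k)=a/\pi$. For $0\le\epsilon<1/2$ define

$$a_\epsilon=a\,\frac{D\,\mathbf K(D)}{k'\,\mathbf K(k')},\qquad D=\frac{k'}{\operatorname{dn}(2\epsilon\mathbf K(k),k)},\qquad \Delta(\epsilon)=\Big(\frac{a_\epsilon}{L}\Big)^s, \tag{3}$$

where $\operatorname{dn}$ is the Jacobi elliptic function. The rate $a_\epsilon$ increases from $a_0=a$ to infinity as $\epsilon\uparrow1/2$.

## III. Algorithms

The algorithms use a degree bound $n\ge1$, a margin $\eta\in(0,1)$ and a tolerance $\delta$. Throughout,

$$J=\lceil n/\eta\rceil,\qquad G=64^J,\qquad \Gamma=5G^4 .$$

### A. Decoding one line

**Algorithm 1: Line decoder**

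INPUT: values $v_i$ and reliabilities $r_i$ at the points $i/q$, with $q\ge J$.

1. Start a list with the zero polynomial.
2. For each residue class $C$ of indices modulo $\lfloor q/J\rfloor$ and each $\theta\in\{r_i\}$, let $T=\{i\in C:r_i\ge\theta\}$. If $|T|\ge n$, set $\nu=\lfloor(|T|-n)/2\rfloor$ and do the following.
   - By linear programming, look for a monic polynomial $w$ of degree $\nu$ and a polynomial $f$ of degree $<n+\nu$ such that $|w(i/q)|\le1$ and $|w(i/q)v_i-f(i/q)|\le\delta$ for all $i\in T$.
   - If they exist, interpolate $v$ at the $n$ points of $T$ where $|w|$ is largest, and add the interpolant to the list.
3. Let $\tilde p$ maximize $\operatorname{sc}_{4G^3\delta}$ over the list, and let $\tilde r$ be the positive part of this maximum.

OUTPUT: $\tilde p$ and $\tilde r$.

**Lemma 1.** *For a polynomial $p$ of degree $<n$, let $\tilde\chi=1$ if $|p-\tilde p|\le\Gamma\delta$ on $[0,1]$, and $\tilde\chi=-1$ otherwise. Then $\tilde r\tilde\chi\ge\operatorname{sc}_\delta(p)-2\eta$.*

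### B. Cleaning a grid

**Algorithm 2: Grid decoder**

INPUT: data on the grid $\{0,1/q,\dots,(q-1)/q\}^d$, all with reliability 1.

For $l=1,\dots,d$, apply Algorithm 1 with tolerance $\Gamma^{l-1}\delta$ to every grid line in direction $l$. Replace the values on that line by those of $\tilde p$, and its reliabilities by $\tilde r$.

OUTPUT: the final values $\tilde y$.

**Theorem 1.** *Let $p$ have degree $<n$ in each variable, and suppose that $|y-p|\le\delta$ at all but a fraction $\epsilon$ of the grid points. If $q\ge J$ and $2d\eta<1-2\epsilon$, then $|\tilde y-p|\le\Gamma^d\delta$ at every grid point. For fixed $d$, Algorithm 2 runs in time polynomial in the size of its input.*

Both statements are proved in Appendix A.

### C. Choosing arcs and filtering

When $d=1$ and $H[j]$ decays like $e^{-a|j|}$, global decoding would lose too much accuracy. We decode on short arcs instead, and then decide which arcs to trust. Set

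$$B=\lfloor\min(\log L,\,m/L)\rfloor,\quad n=\Big\lceil\frac{2L}{\log B}\Big\rceil,\quad \eta=\frac1{\sqrt{\log B}},\quad \delta=\sigma(1+\eta^{-1/2}),\quad M=\Big\lceil\frac{2L}a\Big\rceil .$$

**Algorithm 3: Adaptive estimator**

1. Split the circle into $B$ arcs $I$, each made of $m_I\in\{\lfloor m/B\rfloor,\lceil m/B\rceil\}$ consecutive sampling intervals. Rescale each arc to $[0,1]$ and apply Algorithm 1 to its raw data, obtaining $\tilde p_I$ and $\tilde r_I$.
2. For every set $S$ of arcs, minimize
$$\max\{|Ax(t_i)-\tilde p_I(t_i)|:\ I\in S,\ t_i\in I\}$$
to accuracy $\sigma$ over the trigonometric polynomials $x\in X$ of degree at most $M$. Accept $S$ if the value found is at most $\Gamma\delta+3\sigma$. The empty set is always accepted.
3. Choose the accepted set $\widehat S$ that maximizes
$$V(S)=\sum_{I\in S}\frac{m_I}m\tilde r_I-\sum_{I\notin S}\frac{m_I}m\tilde r_I .$$
Let $\tilde x$ be the solution found for it, and let $\widehat\epsilon=(1-V(\widehat S))/2$.
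4. If $\widehat\epsilon\ge1/2$, return zero. Otherwise return
$$\widehat x[j]=\big(1-\Delta(\widehat\epsilon)\langle j\rangle^s\big)_+\,\tilde x[j].$$

Step 2 consists of $2^B\le L$ convex problems over an ellipsoid. Each is solved in polynomial time by the ellipsoid method [21].

## IV. Analysis

### A. Entire kernels

**Theorem 2.** *Let $0\le\epsilon<1/2$ and $q\ge L$.*

*(a) Let $A$ be any map from a class $X$ to real functions on $[0,1]^d$, sampled on the grid of Algorithm 2. Suppose that these functions extend to entire functions, uniformly bounded on each compact subset of $\mathbb C^d$. With parameters that do not depend on $\epsilon$, Algorithm 2 returns, for small $\sigma$, values with*

$$\max_i|\tilde y_i-Ax_0(t_i)|\le\sigma',\qquad \sigma'=\sigma^{1-o(1)} .$$

*In particular, $\mathcal R(\sigma,\epsilon)\le\mathcal R(\sigma',0)$.*

*(b) For deconvolution with $\log|H[j]|=-(\gamma+o(1))|j|^\beta$ as $|j|\to\infty$, where $\gamma>0$ and $\beta>1$,*

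$$\mathcal R(\sigma,\epsilon)=(1+o(1))(\gamma/L)^{s/\beta}.$$

*One polynomial-time estimator attains this value for every $\epsilon\in[0,1/2)$.*

Part (a) applies, for instance, to Gaussian blur and to the Laplace transform of $L^2$-bounded sources with a fixed compact support. Any reconstruction method designed for clean data can then be run on $\tilde y$. Part (b) includes advection–diffusion with constant wind, where $H[j]=e^{-\gamma|j|^2-\mathrm i\,v\cdot j}$. The proof is in Appendix B.

### B. Exponential decay

**Theorem 3.** *Consider deconvolution with $d=1$ and $\log|H[j]|=-(a+o(1))|j|$, where $a>0$. Assume $m/L\to\infty$. For every $\epsilon\in[0,1/2)$,*

$$\mathcal R(\sigma,\epsilon)=(1+o(1))\,(a_\epsilon/L)^s .$$

*Algorithm 3 attains this value in polynomial time and does not use $\epsilon$.*

The proof, in Appendix C, has three main steps. The fit $A\tilde x$ agrees with $Ax_0$ outside an unknown set of relative measure $\epsilon+\widehat\epsilon+o(1)$. The worst such set is a single arc, and a conformal map then gives (3). Finally, $a_\epsilon$ is log-convex in $\epsilon$, which allows the filter to adapt with no loss in the constant.

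### C. Slower decay

**Theorem 4.** *Consider deconvolution with $d=1$ and $|H[j]|=e^{-\omega(|j|)}$, where $\omega\ge0$ is continuous and nondecreasing. Let $0<\epsilon<1/2$.*

*(a) If $\int_1^\infty\omega(t)t^{-2}dt<\infty$, there is $c>0$ such that $\mathcal R(\sigma,\epsilon)\ge c$ for all $\sigma$ and all large $m$.*

*(b) Suppose that the integral diverges, and that $\alpha(t)=\omega(t)/t$ decreases to zero on $[1,\infty)$ with $\alpha(2t)/\alpha(t)\to1$. Define $M$ and $N_\epsilon$ by*

$$\omega(M)=L,\qquad \int_{N_\epsilon}^M\frac{\omega(t)}{t^2}\,dt=\pi^2\epsilon, \tag{4}$$

*and assume $m/M\to\infty$. Then, for fixed $0<\epsilon_1<\epsilon<\epsilon_2$ and small $\sigma$,*

$$N_{\epsilon_1}^{-s}\le\mathcal R(\sigma,\epsilon)\le N_{\epsilon_2}^{-s}.$$

Here $M$ is the frequency at which the transfer function reaches the noise level, and (4) gives the bandwidth that is lost to the outliers. Theorem 4 yields the last two rows of the table. Its upper bound is information-theoretic, and we do not claim polynomial time for it. The proof is in Appendix D.

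### D. Gaussian errors

**Corollary 1.** *Let the $e_i$ be independent $N(0,\sigma^2)$, let the adversary see them, and measure the risk by $\mathbb E\|\widehat x-x_0\|$. Theorems 2(b) and 3 remain valid for every $\epsilon\in(0,1/2)$. They also remain valid for $\epsilon=0$ if $\log m=o(L)$.*

Under the last condition, the estimators have Gaussian minimax efficiency one and are also asymptotically minimax at every contamination level below one half. See Appendix E.

## V. Conclusions

We found the exact small-noise minimax risk under adversarial outliers for two families of analytic convolution kernels. In both, polynomial-time estimators attain it without knowing the contamination level. For regular kernels with slower decay, the logarithmic integral determines how much resolution survives. The results require equispaced samples and a known noise level, and the $o(1)$ terms can decay slowly. Irregular sensor networks and numerically practical versions of the decoder remain to be studied.

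## Appendix A. The decoders

Let $U\subset[0,1]$ consist of $l+1$ points at mutual distances at least $1/(2J)$. Ordering them gives

$$\sum_{t\in U}\ \prod_{t'\in U\setminus\{t\}}|t-t'|^{-1}\le\sum_{i=0}^l\frac{(2J)^l}{i!\,(l-i)!}=\frac{(4J)^l}{l!}\le e^{4J}\le G .$$

Lagrange's formula now yields two facts.

- **(F1)** A polynomial $p$ of degree at most $l$ satisfies $\max_{[0,1]}|p|\le G\max_U|p|$.
- **(F2)** A monic polynomial $p$ of degree $l$ satisfies $\max_U|p|\ge1/G$.

Each residue class in Algorithm 1 has at least $J$ points, with spacing at least $1/(2J)$. A set of at least $\eta q$ grid points meets some class in at least $\eta J\ge n$ points. This gives a third fact.

- **(F3)** If a polynomial of degree $<n$ is bounded by $\tau$ at $\eta q$ or more grid points, it is bounded by $G\tau$ on $[0,1]$.

*Proof of Lemma 1.* Suppose first that $\operatorname{sc}_\delta(p)\ge\eta$. Some class $C$ then satisfies

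$$n\le\sum_{i\in C}r_i\chi_i=\int_0^1\sum_{i\in C:\ r_i\ge\theta}\chi_i\,d\theta .$$

Hence one of the sets $T$ has $\sum_T\chi_i\ge n$. On this set, $p$ disagrees with $v$ at no more than $\nu$ points and agrees at $n+\nu$ or more.

The linear program for $T$ is feasible. Indeed, take a monic $w$ of degree $\nu$ whose roots lie in $[0,1]$ and include the points of disagreement, and take $f=wp$.

Now let $(w,f)$ be any solution. At the points of agreement, $|f-wp|\le2\delta$. By (F1), $|f-wp|\le2G\delta$ on $[0,1]$, so $|w|\,|v-p|\le3G\delta$ on all of $T$. By (F2), at most $\nu$ points of $T$ have $|w|<1/G$. Thus $|v-p|\le3G^2\delta$ at the $n$ selected points, and by (F1) the interpolant is within $3G^3\delta$ of $p$. Its score at tolerance $4G^3\delta$ is at least $\operatorname{sc}_\delta(p)$.

It follows that $\operatorname{sc}_\delta(p)\le\tilde r+\eta$ for every $p$. This proves the lemma when $\tilde\chi=1$ or $\tilde r=0$.

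Let $\tilde\chi=-1$ and $\tilde r>0$. Where both $p$ and $\tilde p$ agree with $v$, at their respective tolerances, we have $|p-\tilde p|\le5G^3\delta$. By (F3) there are fewer than $\eta q$ such points. Adding the two scores gives $\operatorname{sc}_\delta(p)+\tilde r\le2\eta$. ∎

*Proof of Theorem 1.* We claim that after $l$ sweeps, for each choice of the first $l$ coordinates, the average of $r_i\chi_i$ over the remaining coordinates is at least $1-2\epsilon-2l\eta$. Here $\chi_i$ refers to $p$ and to the tolerance $\Gamma^l\delta$.

The claim holds for $l=0$. A slice with $l$ fixed coordinates is a union of lines in direction $l+1$. After the next sweep, every entry of such a line has $r_i\chi_i\ge\tilde r\tilde\chi$. By Lemma 1, this is at least the old score of the line minus $2\eta$. Averaging over the lines proves the claim for $l+1$.

For $l=d$ we obtain $r_i\chi_i>0$ at every point, so $\chi_i=1$. Each sweep solves polynomially many linear programs and interpolation problems. ∎

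## Appendix B. Convex losses and entire kernels

*Proof of Proposition 1.* Take an arc $I$ of length less than $2\pi\epsilon$ and a positive trigonometric polynomial $g$ with $\int_Ig>\int_{I^c}g$. Scale $g$ so that $x_1=A^{-1}g\in X$.

Let $y'$ equal a large constant $Y$ on $I$ and $0$ elsewhere. Let $y''$ equal $-Y$ on $I$ and $g$ elsewhere. These are admissible data for the sources $0$ and $x_1$.

Suppose that the estimates $x'$ and $x''$ both have error below $c$. For small $c$ and large $m$, the function $z=A(x''-x')$ is uniformly close to $g$. It is therefore positive, and

$$Z=\sum_{t_i\in I}z(t_i)-\sum_{t_i\notin I}z(t_i)>0 .$$

For large $Y$, the residuals of either estimate with either data set exceed $Y/2$ in modulus on $I$ and are below $Y/2$ elsewhere. Let $\psi>0$ be the right derivative of $\rho$ at $Y/2$. By convexity, replacing $x'$ by $x''$ lowers the loss for $y'$ by at least $\psi Z$. The reverse replacement lowers the loss for $y''$ by at least $\psi Z$. The penalties cancel when the two optimality inequalities are added, which gives a contradiction. ∎

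All our minimax lower bounds use the next lemma.

**Lemma 2.** *Let $x\in X$ in a deconvolution problem. If $|Ax|\le\sigma$ everywhere, then $\mathcal R(\sigma,\epsilon)\ge\|x\|$ for all $\epsilon\ge0$. For $d=1$ and large $m$, the same bound holds if $|Ax|\le\sigma$ outside $[-b,b]$, where $b<2\pi\epsilon$ is fixed.*

*Proof.* In the first case take $y=0$. In the second take $y=Ax$ on $[-b,0)$, $y=-Ax$ on $[0,b]$, and $y=0$ elsewhere. These data are admissible for both $x$ and $-x$. ∎

*Proof of Theorem 2.* (a) By Cauchy's estimates, truncating the Taylor series of $Ax_0$ at degree $<n$ in each variable gives an error at most $C_RR^{-n}$, for every $R>1$. So the error is at most $\sigma$ for some $n=o(L)$.

Take $\eta=\sqrt{n/L}$ and $\delta=\sigma(1+\eta^{-1/2})$. Then $\eta\to0$ and $J=o(L)$. At most $\eta m$ of the $|e_i|$ exceed $\sigma\eta^{-1/2}$. Theorem 1, with $\epsilon+\eta$ in place of $\epsilon$, gives the claim with $\sigma'=\Gamma^d\delta+\sigma$.

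(b) Part (a) applies after rescaling. Let $N=(L/\gamma)^{1/\beta}$, and keep the frequencies with $|H[j]|\ge\sigma'e^{\sqrt L}$. They include all $|j|\le(1-o(1))N$ and lie in $|j|\le(1+o(1))N$.

At these frequencies, divide the discrete Fourier coefficients of $\tilde y$ by $H[j]$. The aliased frequencies have modulus at least $L/2$, so together they contribute at most $\sigma$ before the division. Each kept coefficient is therefore recovered within $2e^{-\sqrt L}$. The discarded part of $x_0$ has norm at most $(1+o(1))N^{-s}$.

For the lower bound, fix $\xi>0$ and apply Lemma 2 to a cosine with $\|x\|_s=1$ and frequency $|j|=(1+\xi)N+O(1)$. Then let $\xi\to0$. ∎

## Appendix C. Proof of Theorem 3

### 1) A conformal map

Let $0<\epsilon<1/2$ and $b=2\pi\epsilon$. The function $W(z)=\operatorname{sn}^2(\mathbf K(k)z/\pi,k)$ maps the rectangle with corners $0,\pi,\pi+\mathrm ia,\mathrm ia$ onto the upper half-plane. The corners go to $0,1,k^{-2},\infty$.

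Let $\varphi$ map the same rectangle conformally onto another rectangle, sending $b,\pi,\pi+\mathrm ia,\mathrm ia$ to the corners $0,-\mathrm iP/2,1-\mathrm iP/2,1$. This determines $P>0$. The Schwarz–Christoffel formula gives, for some $\kappa>0$,

$$\Big|\frac{dz}{dW}\Big|=\frac{\pi}{2\mathbf K(k)}\,|W(1-W)(1-k^2W)|^{-1/2},\qquad 
|\varphi'(z)|=\kappa\,\Big|\frac{W}{W-W(b)}\Big|^{1/2}.$$

The image of $[\pi,\pi+\mathrm ia]$ has length one. Hence

$$\frac1\kappa=\frac{\pi}{2\mathbf K(k)}\int_1^{k^{-2}}\frac{dW}{\sqrt{(W-W(b))(W-1)(1-k^2W)}}=\frac{\pi}{\mathbf K(k)}\,\frac{D\,\mathbf K(D)}{k'}=a_\epsilon,$$

by the substitution $W=k^{-2}-(k^{-2}-1)\sin^2\theta$.

By reflection, $\varphi$ extends to $0<\operatorname{Im}z<a$, with $\varphi(z+2\pi)=\varphi(z)-\mathrm iP$. Extend $u=\operatorname{Re}\varphi$ evenly across the real axis. Then $u$ is $2\pi$-periodic, equals 1 on $|\operatorname{Im}z|=a$, vanishes on the arc $[b,2\pi-b]$, and is harmonic elsewhere in the strip.

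On the segment $[0,\mathrm ia]$, the map $\varphi$ is real and $W\le0$, with $W\to-\infty$ at $\mathrm ia$. Therefore

$$1-u(\mathrm iy)\le\frac{a-y}{a_\epsilon}\quad(0\le y\le a),\qquad \lim_{y\uparrow a}\frac{1-u(\mathrm iy)}{a-y}=\frac1{a_\epsilon}. \tag{5}$$

### 2) Convexity

Put $v=2\epsilon\mathbf K(k)$ and $D'=\sqrt{1-D^2}$. Write $\mathbf K$ and $\mathbf E$ for the complete elliptic integrals at modulus $D$. The standard differentiation formulas give

$$\frac{dD}{dv}=D'\sqrt{D^2-k'^2},\qquad \frac{d(D\mathbf K)}{dD}=\frac{\mathbf E}{D'^2},\qquad 
\frac{d\log a_\epsilon}{dv}=\sqrt{1-\frac{k'^2}{D^2}}\ \frac{\mathbf E}{D'\mathbf K}.$$

Both factors in the last expression are nonnegative and increase with $D$. For the second, this follows from $D'^2\mathbf K<\mathbf E<\mathbf K$ and

$$\frac d{dD}\log\frac{\mathbf E}{D'\mathbf K}=\frac{(1-\mathbf E/\mathbf K)(1-D'^2\mathbf K/\mathbf E)}{DD'^2}.$$

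Thus $\log a_\epsilon$ is increasing and convex in $\epsilon$, and so is $\Delta(\epsilon)$.

### 3) Recovery from an arbitrary union of arcs

We use the following case of [17, Theorem 5]. Let $\mathcal D$ be a bounded plane domain, regular for the Dirichlet problem. Its circular symmetrization $\mathcal D^*$ meets each circle $|\zeta|=r$ in an arc centered on the positive axis, of the same length as the intersection with $\mathcal D$. Full circles are kept. Consider the Green functions of the two domains, with a common pole on the positive axis and extended by zero. On each circle $|\zeta|=r$, the mean of the Green function of $\mathcal D$ is at most that of $\mathcal D^*$.

**Lemma 3.** *Fix $\epsilon\in(0,1/2)$ and $\xi\in(0,1)$. Let $h$ have degree at most $M=\lceil2L/a\rceil$ and $\|h\|\le2$. Suppose that $|Ah|\le\sigma^{1-o(1)}$ on a finite union $E$ of closed arcs of relative measure at least $1-2\epsilon$. Then, for some $c=c(a,\epsilon,\xi)>0$ and small $\sigma$,*

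$$|h[j]|\le\sigma^c\qquad\text{for all }|j|\le(1-\xi)L/a_\epsilon .$$

*Proof.* Shrink $E$ so that its relative measure is exactly $1-2\epsilon$. Let $u_E$ be the periodic function that equals 1 on $|\operatorname{Im}z|=a$, vanishes on $E$, and is harmonic elsewhere in the strip.

In the variable $\zeta=e^{\mathrm iz}$, this is the harmonic measure of the two boundary circles of a slit annulus. Its value at a point is the normalized flux, through those circles, of the Green function with that pole. Rotate the pole to the positive axis and apply the quoted theorem on circles that approach the boundary circles. We obtain $u_E(t\pm\mathrm iy)\le u(\mathrm iy)$ for $0<y<a$ and all real $t$.

On the closed strip, $|Ah|\le e^{o(L)}$. The maximum principle gives $\log|Ah|\le-L(1-u_E)+o(L)$. Shifting the Fourier integral to $\operatorname{Im}z=\pm y$ and dividing by $H[j]$ yields

$$\log|h[j]|\le(a-y)|j|-L\,(1-u(\mathrm iy))+o(L).$$

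By the limit in (5), a fixed $y$ close to $a$ gives the claim. ∎

### 4) The error of Algorithm 3

Since $B\to\infty$, we have $\eta\to0$, $J=o(L)$ and $m_I\ge J$.

The functions $Ax$, $x\in X$, are uniformly bounded on $|\operatorname{Im}z|\le a/2$, and each arc has length at most $4\pi/B$. On each arc they are therefore within $C(8\pi/(aB))^n\le\sigma$ of a Taylor polynomial of degree $<n$. Let $p_I$ be this polynomial for $Ax_0$. Let $x_M$ be $x_0$ truncated at frequency $M$. For small $\sigma$ we have $|A(x_0-x_M)|\le\sigma$.

Let $S_0$ be the set of arcs on which $|p_I-\tilde p_I|\le\Gamma\delta$. The choice $x=x_M$ shows that $S_0$ is accepted. The data agree with the $p_I$, at tolerance $\delta$, at all but a fraction $\epsilon+\eta$ of the points. Averaging Lemma 1 over the arcs gives $V(S_0)\ge1-2\epsilon-4\eta$. Hence

$$0\le\widehat\epsilon\le\epsilon+2\eta .$$

Let $E$ be the union of the arcs in $\widehat S\cap S_0$, and put $\bar\epsilon=(\epsilon+\widehat\epsilon)/2$. Only these arcs contribute positively to $V(\widehat S)+V(S_0)$. The relative measure of $E$ is therefore at least

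$$\tfrac12\big(V(\widehat S)+V(S_0)\big)\ge1-2(\bar\epsilon+\eta).$$

Let $h=\tilde x-x_M$. At the samples in $E$ we have $|Ah|\le2\Gamma\delta+5\sigma$. Polynomial approximation and (F3) give $|Ah|\le\sigma^{1-o(1)}$ on all of $E$.

Fix $\xi>0$, and put $\widehat\Delta=\Delta(\widehat\epsilon)$ and $\bar\Delta=(1+\xi)\Delta(\bar\epsilon)$. For small $\sigma$ we have $\widehat\Delta\le\bar\Delta$. Call $j$ *low* if $\bar\Delta\langle j\rangle^s\le1$, and *high* otherwise.

By Lemma 3, $|\tilde x[j]-x_0[j]|\le\sigma^c$ at all low frequencies. This bound is uniform in the data. Indeed, $\bar\epsilon+\eta$ stays in a compact subset of $[0,1/2)$, so by continuity of $a_\epsilon$ we may round it up to one of finitely many fixed values.

Let $\theta$ be the $\|\cdot\|_s$ norm of the low part of $x_0$. The low part of $\widehat x-x_0$ has norm at most $\widehat\Delta\theta+o(L^{-s})$.

The high parts of $x_0$ and $\tilde x$ both have $\|\cdot\|_s$ norm at most $\sqrt{1-\theta^2}+o(1)$. At high frequencies,

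$$|x_0[j]|\le\bar\Delta\,\langle j\rangle^s|x_0[j]|,\qquad |\widehat x[j]|\le(\bar\Delta-\widehat\Delta)\langle j\rangle^s|\tilde x[j]| .$$

So the high part of the error has norm at most $(2\bar\Delta-\widehat\Delta)(\sqrt{1-\theta^2}+o(1))$. Adding the squares of the two parts and using the convexity of $\Delta$ gives

$$\|\widehat x-x_0\|\le(1+o(1))(2\bar\Delta-\widehat\Delta)\le(1+2\xi+o(1))\,\Delta(\epsilon).$$

Since $\xi$ is arbitrary, the upper bound follows.

### 5) The lower bound

For $\epsilon=0$, use a single cosine as in Appendix B. Otherwise fix $0<\epsilon'<\epsilon$ and $\xi>0$. Take $a'=a+\theta$, with $\theta>0$ so small that $(1+\xi)(1-\theta/a)>1$.

Let $\varphi$ and $P$ be as in step 1, for the parameters $(a',\epsilon')$. Choose $\mu=(1+\xi)L+O(1)$ with $\mu P\in2\pi\mathbb Z$, and set

$$g=e^{-\mu}\cosh(\mu\varphi),\qquad N=\mu/a'_{\epsilon'}\le\mu/a .$$

The function $g$ is periodic and is real on the real axis. By reflection it is holomorphic on $|\operatorname{Im}z|<a'$, where $|g|\le1$. Thus $|g[j]|\le e^{-a'|j|}$. On the circle outside $[-2\pi\epsilon',2\pi\epsilon']$ we have $|g|\le e^{-\mu}$. By (5),

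$$\sum_j|g[j]|e^{a|j|}\ge g(\mathrm ia)\ge\tfrac12e^{-\theta N}.$$

The terms with $|j|>(1+\xi)N$ contribute only $O(e^{-\theta(1+\xi)N})$. Hence $x=A^{-1}g$ satisfies

$$\|x\|\ge e^{-\theta N-o(L)},\qquad \sum_{|j|>(1+\xi)N}\langle j\rangle^{2s}|x[j]|^2\le e^{-2\theta(1+\xi)N+o(L)} .$$

It follows that $\|x\|_s\le(1+o(1))((1+\xi)N)^s\|x\|$.

The source $x/\|x\|_s$ lies in $X$. Outside the arc, its image is at most $e^{-\mu(1-\theta/a)+o(L)}\le\sigma$. Lemma 2 gives

$$\mathcal R(\sigma,\epsilon)\ge(1-o(1))\Big(\frac{a'_{\epsilon'}}{(1+\xi)^2L}\Big)^s .$$

Let $\theta\to0$, $\xi\to0$ and $\epsilon'\uparrow\epsilon$. ∎

## Appendix D. Proof of Theorem 4

We use the following consequence of the Paley–Wiener theorem and Poisson summation. Let $\Phi\not\equiv0$ be entire of exponential type at most $b<\pi$, with $\Phi(t)=O(t^{-2})$ on the real axis. Then $\sum_j\Phi(j)e^{\mathrm ijt}$ is a nonzero function that vanishes on the circle outside $[-b,b]$.

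*Part (a).* A classical construction [19, Ch. IV] gives the following. Let $\omega_1\ge0$ be nondecreasing with $\int_1^\infty\omega_1(t)t^{-2}dt<\infty$. For every $b>0$ there is a real even entire function $\Phi\not\equiv0$ of type at most $b$ with $|\Phi(t)|\le e^{-\omega_1(|t|)}$ on the real axis.

Take $\omega_1(t)=\omega(t)+(s+2)\log(1+t)$ and $b<2\pi\epsilon$. Then $x[j]=\Phi(j)/H[j]$ defines a nonzero source with $\|x\|_s<\infty$. Apply Lemma 2 to $x/\|x\|_s$.

*Part (b).* The hypotheses imply that $\alpha$ is slowly varying, that $\omega(t)\ge\sqrt t$ for large $t$, and that $N_\epsilon\to\infty$. Since $\alpha\to0$, we also have $N_{\epsilon'}/N_{\epsilon''}\to\infty$ whenever $\epsilon'<\epsilon''$. It is therefore enough to prove each bound up to a constant factor, for every $\epsilon'$ on the appropriate side of $\epsilon$.

### 1) The upper bound

Fix $\epsilon'>\epsilon$ and a small $\eta>0$. Let $\tilde x\in X$ be any source for which the data are admissible. Put $h=\tilde x-x_0$ and $g=Ah$. Then $|g|\le2\sigma/\sqrt\eta$ at all but a fraction $2\epsilon+\eta$ of the samples.

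Let $g_t$ be $g$ truncated at frequency $t$. For large $t$, the Cauchy–Schwarz inequality and the monotonicity of $\omega$ and $\alpha$ give

$$|g-g_t|\le e^{-\omega(t)/2}\ \text{ on }\mathbb R,\qquad |g_t|\le t\ \text{ on }|\operatorname{Im}z|\le\alpha(t). \tag{6}$$

*From samples to arcs.* Split the circle, at sample points, into arcs of length between $\ell\alpha(M)$ and $3\ell\alpha(M)$, where $\ell$ is a small constant. Let $n=\lceil L/\log(1/(3\ell))\rceil$. By (6) and Cauchy's estimates, $g$ is within $2e^{-L/2}$ of a polynomial of degree $<n$ on each arc.

Choose $\ell$ so small that $G\le e^{L/5}$ for small $\sigma$. Since $m\alpha(M)/L=m/M\to\infty$, each arc has at least $J$ samples. By (F3), $|g|\le e^{-L/4}$ on every arc where at least a fraction $\eta$ of the samples satisfy $|g|\le2\sigma/\sqrt\eta$. Let $E_0$ be the union of these arcs. Its complement has length at most

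$$2\pi(2\epsilon+\eta)/(1-\eta)<2\pi. \tag{7}$$

*Spreading the bound.* Let $F$ be holomorphic and bounded by 1 in the unit disc, with $|F|\le\tau<1$ on $[-r,r]$. Then

$$|F(\zeta)|\le\tau^{c(1-|\zeta|)},\qquad c=c(r)>0. \tag{8}$$

This follows from the two-constants theorem, because the harmonic measure of the segment is at least $c(1-|\zeta|)$ by Hopf's lemma.

Take $r=\tanh(\pi\ell/8)$, and fix a large $\Lambda$ with $ce^{-\pi\ell/4}\Lambda^\eta\ge2$. Define

$$T_l=M\Lambda^{-l},\qquad d_l=\tfrac2\pi(1-\eta)\alpha(T_l)\log\Lambda,$$

and let $E_{l+1}$ be the closed $d_l$-neighborhood of $E_l$. Stop at the first index $l_*$ with $T_{l_*}\le N_{\epsilon'}$.

We claim that $|g|\le e^{-\omega(T_l)/4}$ on $E_l$, and that $E_l$ is a union of arcs of length at least $\ell\alpha(T_l)$. This holds for $l=0$. Assume it for some $l<l_*$, and write $T=T_l$.

Each $z\in E_{l+1}$ lies within $d_l+\ell\alpha(T)/2$ of the midpoint $z_0$ of an arc of length $\ell\alpha(T)$ contained in $E_l$. The map $\zeta=\tanh\big(\pi(z-z_0)/(4\alpha(T))\big)$ sends the strip in (6) to the unit disc and this arc to $[-r,r]$. Since $1-\tanh v\ge e^{-2v}$ for $v\ge0$, the image of $z$ satisfies $1-|\zeta|\ge e^{-\pi\ell/4}\Lambda^{\eta-1}$. Applying (8) to $g_T/T$ gives

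$$|g(z)|\le Te^{-\omega(T)/(2\Lambda)}+e^{-\omega(T)/2}\le e^{-\omega(T/\Lambda)/4},$$

because $\omega(T/\Lambda)\sim\omega(T)/\Lambda$. The new arcs have length at least $2d_l\ge\ell\alpha(T_{l+1})$. This proves the claim.

*Conclusion.* Each step removes a length of at least $2d_l$ from the complement, until the complement is empty. By (4) and slow variation,

$$\sum_{l<l_*}2d_l\ge(1-o(1))(1-\eta)\,4\pi\epsilon' .$$

For small $\eta$ this exceeds (7). So $|g|\le e^{-\omega(T)/4}$ on the whole circle, where now $T=T_{l_*}\ge N_{\epsilon'}/\Lambda$.

For $|j|\le T/16$ we have $\omega(|j|)\le\omega(T)/8$, and hence $|h[j]|\le e^{-\omega(T)/8}$. The remaining part of $h$ has norm at most $2(T/16)^{-s}$. Thus $\|h\|=O(N_{\epsilon'}^{-s})$.

### 2) The lower bound

Fix $0<\epsilon'<\epsilon$ and $\xi>0$ with $(1+3\xi)\epsilon'<\epsilon$. Let $N=N_{\epsilon'}$. We use the limiting Dolph–Chebyshev window

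$$F_{\tau,T}(t)=\frac{\cos(\tau\sqrt{t^2-T^2})}{\cosh(\tau T)} .$$

It is entire of type $\tau$, equals 1 at the origin, and is bounded by 1 on the real axis. For $t\ge0$,

$$|F_{\tau,T}(t)|\le2e^{-\tau T\psi(t/T)},\qquad \psi(v)=1-\sqrt{(1-v^2)_+},\qquad \int_0^\infty\frac{\psi(v)}{v^2}\,dv=\frac\pi2 .$$

Choose $\Lambda$ large and $\eta$ small so that every two-sided geometric progression $(v_l)$ with ratio $e^\eta$ satisfies

$$\eta\sum_{1/\Lambda\le v_l\le\Lambda}\frac{\psi(v_l)}{v_l}\ge\frac\pi2\cdot\frac{1+2\xi}{1+3\xi}.$$

For all $l\ge0$ with $T_l=Ne^{l\eta}\le\Lambda M$, set $\tau_l=\frac2\pi(1+3\xi)\eta\,\alpha(T_l)$. Define

$$\Phi(t)=\Big(\frac{\sin(t/M)}{t/M}\Big)^2\prod_lF_{\tau_l,T_l}(t).$$

By (4), the type of $\Phi$ is at most $2\pi(1+3\xi)\epsilon'+o(1)$. This is below a fixed $b<2\pi\epsilon$.

For $\Lambda N\le t\le M$, keep only the boundedly many factors with $t/\Lambda\le T_l\le\Lambda t$. Slow variation gives $|\Phi(t)|\le e^{-(1+\xi)\omega(t)}$. Since $\psi$ is nondecreasing, we also get $|\Phi(t)|\le(M/t)^2e^{-(1+\xi)L}$ for $t>M$.

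Let $x[j]=\Phi(j)/H[j]$ for $|j|\le M$, and $x[j]=0$ otherwise. Outside $[-b,b]$,

$$|Ax|\le\sum_{|j|>M}|\Phi(j)|\le\sigma .$$

Moreover $\|x\|\ge|x[0]|\ge1$, and the frequencies above $\Lambda N$ contribute $o(1)$ to $\|x\|_s$. Thus $1\le\|x\|_s=O(N^s)\|x\|$. Lemma 2, applied to $x/\|x\|_s$, gives $\mathcal R(\sigma,\epsilon)\ge cN^{-s}$. ∎

## Appendix E. Proof of Corollary 1

For the upper bounds, run the estimators with noise level $2\sigma$ and project the result onto the unit ball of $L^2$. The event $\sum e_i^2>4m\sigma^2$ has probability at most $e^{-m/2}\le\sqrt\sigma$. Its contribution to the risk is negligible.

For the lower bounds, fix $\xi>0$ and take the sources $\pm x$ constructed above for noise level $\sigma^{1+\xi}$. At every sample where $|Ax|\le\sigma^{1+\xi}$, the two Gaussian observations can be coupled so that they differ with probability at most $\sigma^\xi$.

If $\epsilon>0$, the number of mismatches is $o(m)$ with probability tending to one. The adversary can remove them, and can treat the arc, if there is one, as in Lemma 2. If $\epsilon=0$ and $\log m=o(L)$, there is no arc, and with probability tending to one there is no mismatch.

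In both cases the two data sets coincide with probability $1-o(1)$. The sum of the two risks is then at least $(2-o(1))\|x\|$. Let $\xi\to0$. ∎
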